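# Quasi-Newton Discretization of Order $r$: Convergence with $r$ Moments and Hölder Marginals

Claude

*Autonomous unpublished manuscript*

Löhndorf and Wozabal learn the nodes of a scenario lattice with a stochastic quasi-Newton method for the Wasserstein distance of order $r$. They state its convergence for $r\ge2$ and distributions with $2r-2$ moments. We prove that $r$ moments suffice, for every $r>1$, if the distribution is absolutely continuous and its marginal distribution functions are Hölder continuous with exponent above $\max(0,2-r)$. Almost surely, the quantization error converges, its gradient tends to zero, and the running estimates of the cell probabilities and of the diagonal Hessian approximation are consistent. Any positive damping of the Hessian update makes the Hölder condition unnecessary. For $r>3$ and the undamped method, the moment order is sharp: for every lower order, we construct a planar distribution with Hölder marginals and finite moments of that order for which, with positive probability, the gradient does not tend to zero.

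*Key words*: stochastic approximation, optimal quantization, scenario lattices, heavy tails

## 1. Introduction

Multi-stage stochastic programs are usually solved on a discrete substitute for the data process. For a Markov process this can be a scenario lattice, whose nodes are chosen stage by stage to minimize a Wasserstein distance of order $r$ (Graf and Luschgy 2000, Bally and Pagès 2003). Löhndorf and Wozabal (2023) learn the nodes with a quasi-Newton method and report good results for orders up to $r=16$. Their Proposition 1 states that the gradient of the quantization error tends to zero almost surely if $r\ge2$ and the distribution is absolutely continuous with $2r-2$ moments. The error itself is finite with $r$ moments, and the formula for its gradient needs only $r-1$. We ask how many moments convergence requires.

For $r=2$, the method is the sequential $k$-means algorithm of MacQueen (1967), whose link to Newton's method was observed by Bottou and Bengio (1994). For bounded convex support, MacQueen proved convergence of the error and stationarity in a time-averaged sense. Dasgupta et al. (2022) prove convergence to the stationary set for modified learning rates and bounded support. Fort et al. (2016) treat a first-order method with a penalty that separates the centers, again for bounded support. Cardot et al. (2012) treat $k$-medians with bounded data and assume that the stepsizes of different centers remain comparable.

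Our subject is $r\ne2$ with unbounded support. The stepsize then depends on the current sample and differs between coordinates. A center whose cell is thin in one direction keeps a large stepsize in that direction, and a single sample can throw it far away.

We make two contributions. In Section 2, we prove convergence for every $r>1$ and every absolutely continuous distribution with $r$ moments, under a Hölder condition on the marginals or with a damped Hessian update (Theorem 1). We assume neither bounded iterates, nor separated centers, nor comparable stepsizes. In Section 3, we show that for $r>3$ and the undamped method no lower moment order suffices (Theorem 2).

The Hölder condition does not appear in the statement of Löhndorf and Wozabal, so Theorem 1 does not formally contain that statement. Their proof, however, uses Lipschitz continuity of the gradient. Remark 1 shows that this property fails in general, and that even its restriction to well-separated centers implies our condition.

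*Notation*: We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the $r$-norm, and $Z(y)=1+\|y\|$. Scalar functions act on vectors componentwise. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Convergence of the Quasi-Newton Algorithm

Section 2.1 collects properties of the quantization error, Section 2.2 describes the algorithm, and Section 2.3 proves convergence.

### 2.1. The Quantization Error

Let $\xi$ have distribution $P$ on $\mathbb R^d$. For a damping parameter $\lambda\ge0$, put
$$\psi(u)=\operatorname{sign}(u)|u|^{r-1},\qquad \varphi(u)=(r-1)(\lambda+|u|)^{r-2}.$$
The following assumptions hold throughout Section 2.

**Assumption 1.** *$r>1$, $P$ is absolutely continuous, and $\mathbb E\|\xi\|^r<\infty$.*

**Assumption 2.** *If $\lambda=0$ and $r\neq2$, there is $\theta>\max(0,2-r)$ such that $\mathbb P[|\xi_j-z|\le t]\le Ct^\theta$ for all $j\in[d]$, $z\in\mathbb R$ and $t>0$.*

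Bounded marginal densities give $\theta=1$. For distinct centers $x=(x_1,\dots,x_N)$ with Voronoi cells $\Gamma_i$, define
$$D(x)=\tfrac1r\,\mathbb E\min_i\|\xi-x_i\|^r,\qquad \rho(x)=\min_i\|x_i\|,$$
$$(p_i,g_i,h_i)(x)=\int_{\Gamma_i}\big(1,\psi(y-x_i),\varphi(y-x_i)\big)\,P(dy).$$
Ties have probability zero, because $\|y-x_i\|^r-\|y-x_{i'}\|^r$ is strictly monotone in some coordinate of $y$. By dominated convergence, $D$ is differentiable wherever almost every $y$ has a unique nearest index, and there $\nabla D=-g$. For $\lambda=0$, $h$ is the diagonal Hessian approximation of Löhndorf and Wozabal. By Minkowski's inequality, $(rD)^{1/r}$ is Lipschitz and differs from $\rho$ by at most a constant.

**Lemma 1.** *There are $q\in(1,2]$ and $\sigma\ge1$ such that:*

1. *$D(x+\delta)\le D(x)-\langle g(x),\delta\rangle+C(1+\rho(x))^r\|\delta\|^q$ for $\|\delta\|\le1$.*
2. *$Q(x):=\sum_{i,j}\int_{\Gamma_i}(|\psi|+\varphi)^q(y_j-x_{ij})\,P(dy)\le C(1+\rho(x))^r$.*
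3. *$p_i(x)^\sigma\le C(1+\rho(x))\,h_{ij}(x)$ for all $i,j$.*

*Proof.* Take $1<q\le\min(2,r,r/(r-1))$. If $r<2$ and $\lambda=0$, also require $q(2-r)<\theta$. On $\Gamma_i$ we have $\|y-x_i\|\le Z(y)+\rho$, so the two assumptions give part 2.

For part 1, keep the cells fixed, as in Dasgupta et al. (2022), and integrate the scalar inequality
$$|u-t|^r\le|u|^r-r\psi(u)t+C(1+|u|)^r|t|^q,\qquad |t|\le1 .$$

Part 3 is clear if $\varphi$ is bounded away from zero. If $r>2$ and $\lambda=0$, half the mass of $\Gamma_i$ satisfies $|y_j-x_{ij}|\ge cp_i^{1/\theta}$. If $r<2$, half of it satisfies $Z(y)\le C/p_i$, and there $\varphi\ge cp_i/(1+\rho)$. Each bound gives the claim. □

The next lemma handles centers that merge or escape. Configurations $x^n$ with bounded $\rho(x^n)$ *converge to the set $S$* if each $x_i^n$ tends to some $z_i\in\mathbb R^d\cup\{\infty\}$ and $S$ is the set of finite $z_i$. For $z\in S$, let $\Gamma(z)$ be its Voronoi cell in $S$ and let $\mathcal C(z)=\{i:z_i=z\}$. We call $z$ *balanced* if $P[\Gamma(z)]>0$ and $\int_{\Gamma(z)}\psi(y-z)\,P(dy)=0$.

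**Lemma 2.** *Let $x^n$ converge to $S$, and let $z\in S$.*

1. *$D(x^n)\to D(S)$ and $\sum_{i\in\mathcal C(z)}(p_i,g_i,h_i)(x^n)\to\int_{\Gamma(z)}(1,\psi(y-z),\varphi(y-z))\,P(dy)$. If $z_i=\infty$ or $P[\Gamma(z_i)]=0$, then $(p_i,g_i,h_i)(x^n)\to0$.*
2. *If $P[\Gamma(z)]>0$ and $|\mathcal C(z)|\ge2$, then $\liminf\|g(x^n)\|>0$.*
3. *If $z$ is balanced and $|\mathcal C(z)|=2$, then $\liminf p_i(x^n)>0$ for both $i\in\mathcal C(z)$.*
4. *If $z$ is balanced, there is $r_0>0$ such that $D(S\cup\{z'\})<D(S)$ whenever $0<\|z'-z\|\le r_0$.*

*Proof.* For almost every $y\in\Gamma(z)$, the nearest index eventually lies in $\mathcal C(z)$. Dominated convergence and the uniform integrability from Lemma 1(2) give part 1.

For parts 2 and 3 we may pass to subsequences. Take $i\ne i'$ in $\mathcal C(z)$ with $(x_i^n-x_{i'}^n)/\|x_i^n-x_{i'}^n\|\to e$. Then
$$\frac{\|y-x^n_{i'}\|^r-\|y-x^n_i\|^r}{r\|x_i^n-x_{i'}^n\|}\to f(y):=\langle\psi(y-z),e\rangle ,$$
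and $f\ne0$ almost everywhere. A point with $f(y)<0$ is eventually outside $\Gamma_i(x^n)$. Hence $\langle g_i(x^n),e\rangle=\int_{\Gamma_i(x^n)}|f|\,dP+o(1)$. In part 2 we can choose $i$ with $p_i(x^n)\ge c$, so this integral stays away from zero.

In part 3 the two cells converge to $\Gamma(z)\cap\{\pm f>0\}$. Both sets have positive mass because $\int_{\Gamma(z)}f\,dP=0$. Part 4 follows by applying part 3 to $S\cup\{z'\}$ with $z'\to z$. □

**Remark 1.** The gradient need not be Lipschitz. If $P$ is uniform on $[-1,1]$, then $g_1(\pm t,0)\to\pm1/(2r)$ as $t\downarrow0$.

Now let $r,N\ge2$, and suppose only that Assumption 1 holds and that $g_1$ is uniformly Lipschitz in $x_1$ on configurations with mutual distances at least $1$. Place two centers on the $j$-th axis at $z-1+2t$ and $z+1$, and send the others to infinity. Comparing $t\le1/4$ with $t=0$ gives $\mathbb P[z\le\xi_j<z+t]\le Ct(1+|z|)^{r-2}$. Markov's inequality bounds the same probability by $C(1+|z|)^{-r}$. Taking the geometric mean yields Assumption 2 with $\theta=1/2$.

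### 2.2. The Stochastic Quasi-Newton Algorithm

Start from distinct centers $x^1$ and weights $w^1_{ij}\ge1$, and draw independent samples $\xi^1,\xi^2,\dots$ from $P$. In step $k$, the center $i$ nearest to $\xi^k$ *wins*. With $u_j=\xi^k_j-x^k_{ij}$, it is updated by
$$w_{ij}^{k+1}=w_{ij}^k+\varphi(u_j),\qquad x_{ij}^{k+1}=x_{ij}^k+\psi(u_j)/w_{ij}^{k+1},\qquad j\in[d].\tag{1}$$
The other centers are unchanged. For $\lambda=0$ and $w^1_{ij}=1$, this is the recursion (12)–(13) of Löhndorf and Wozabal. The step is strictly increasing in $u_j$, so the centers remain distinct almost surely.

Let $\mathcal F_k$ be the information before $\xi^k$ is drawn, and put $Z_k=Z(\xi^k)$. Coordinate $j$ moves towards the sample by at most $\max(1,|u_j|)$. Therefore $|x_{ij}|$ cannot increase if $|x^k_{ij}|\ge3Z_k$, and
$$|x^{k+1}_{ij}|>|x^k_{ij}|\ \Longrightarrow\ |x_{ij}^{k+1}|\le\min\big(7Z_k,\ |x^k_{ij}|+(4Z_k)^{r-1}/w^k_{ij}\big).\tag{2}$$

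### 2.3. Convergence Analysis

We first bound the noise. Put $\kappa=(1-1/q)/4$. Step $n$ is *tame* if $Q(x^n)\le n^{\kappa/2}$. It is *regular* for $(i,j)$ if it is tame and $w^n_{ij}\ge n^{1-\kappa}$.

**Lemma 3.** *Fix $(i,j)$ and $\mathcal F_n$-measurable $\gamma_n$ with $|\gamma_n|\le n^{\kappa/2}$. There is a random variable $\Lambda$, with $\mathbb E\Lambda$ bounded in terms of $q$ alone, such that for all $k\le l$:*

1. *The sum over regular $n\in[k,l]$ of each of*
$$\gamma_n\Big(x_{ij}^{n+1}-x_{ij}^n-\frac{g_{ij}(x^n)}{w_{ij}^n}\Big),\qquad n^{\kappa/2}|x_{ij}^{n+1}-x_{ij}^n|^q,\qquad \log\frac{w_{ij}^{n+1}}{w_{ij}^n}-\frac{h_{ij}(x^n)}{w_{ij}^n}$$
*has absolute value at most $\Lambda k^{-\kappa}$.*
2. *The sum over tame $n\le k$ of $w^{n+1}_{ij}-w_{ij}^n-h_{ij}(x^n)$ has absolute value at most $\Lambda k^{1-\kappa}$.*

*A bound as in part 2 also holds for any martingale difference sequence bounded by $1$.*

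*Proof.* Martingale differences satisfy $\mathbb E|\sum Y_n|^q\le2\sum\mathbb E|Y_n|^q$ (von Bahr and Esseen 1965, Alsmeyer and Rösler 2003). Suppose that $\|Y_n\|_{L^q}\le2n^{2\kappa-1}$. By Doob's inequality, the largest partial sum within $[2^m,2^{m+1})$ has mean at most $C2^{-2\kappa m}$. Summing these maxima with weights $2^{\kappa m}$ gives a bound of the form in part 1. In the same way, $\|Y_n\|_{L^q}\le2n^{2\kappa}$ gives a bound of the form in part 2. This proves part 2 and the last statement.

Let $\psi_n,\varphi_n$ equal $\psi(u_j),\varphi(u_j)$ if $i$ wins step $n$, and zero otherwise. The first bound applies to $\gamma_n(\psi_n-g_{ij})/w^n_{ij}$ and $(\varphi_n-h_{ij})/w^n_{ij}$, restricted to regular steps. What remains of each expression in part 1 is at most $n^{\kappa/2}((|\psi_n|+\varphi_n)/w^n_{ij})^q$ in absolute value. On regular steps this has conditional mean at most $n^{\kappa-q(1-\kappa)}\le n^{-1-2\kappa}$, which is summable against $n^\kappa$. □

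This proof uses neither the $r$-th moment nor Assumption 2, so the lemma is also available in Section 3.

Call step $k$ *$t$-good* if $Z_k\le t$ and $|u_j|\ge1/t$ for all $j$. The marginal distribution functions are uniformly continuous, so the conditional probability of a $t$-good step tends to $1$ uniformly as $t\to\infty$. Fix $t_0$ that makes it at least $7/8$. For nonempty $I\subseteq[N]$, let $D_I,g^I,\rho_I$ refer to the configuration $(x_i)_{i\in I}$.

By Lemma 3 and the strong law of large numbers, there are a constant $\Lambda_0$, independent of the initial state, and an event $G$ of probability at least $3/4$ on which the following hold for all $k$:

- $\sum_{n\le k}Z_n^r\le\Lambda_0k$.
- At most $k/8+\Lambda_0k^{1-\kappa}$ of the first $k$ steps are not $t_0$-good.
- Lemma 3 holds with $\Lambda\le\Lambda_0$ for all $I$, $i\in I$ and $j$, where $\gamma_n$ is $g^I_{ij}(x^n)$ truncated at $\pm n^{\kappa/2}$.

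In the next two lemmas we assume $\rho(x^1)\le R$. Constants, $o(1)$ terms and the meaning of "large" may depend on $R$, but not otherwise on the initial state or on the path in $G$. Put $v_i^k=\min_j(w^k_{ij}-w^1_{ij})$.

**Lemma 4.** *On $G$, for every large $k$, some center satisfies $\|x_i^k\|\le C\log^2k$ and $v_i^k\ge ck/\log^2k$.*

*Proof.* Let $R_m=1+\max\{\rho(x^k):2^m\le k<2^{m+1}\}$. By (2), $R_m\le C2^{m/r}$.

For large $m$, some center $i$ wins at least $2^{m-1}/N$ of the $t_0$-good steps in this block. In each of them $1/t_0\le|u_j|\le R_m+t_0$, so $\varphi(u_j)\ge c/R_m$. At the last such step $l$, we have $\|x_i^l\|\le R_m+2t_0$ and $v_i^l\ge c2^m/R_m$. For $l\le k<2^{m+2}$, (2) gives
$$|x^k_{ij}|\le|x^l_{ij}|+7\sqrt{R_m}+\frac{CR_m}{2^m}\sum_{n<2^{m+2}}Z_n^{r-1}\mathbf 1\{Z_n>\sqrt{R_m}\}\le|x_{ij}^l|+C\sqrt{R_m}.$$
Thus $R_{m+1}\le R_m+C\sqrt{R_m}$, whence $R_m\le Cm^2$. Center $i$ has the required properties throughout block $m+1$. □

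A center with a small weight can jump and increase $D$. We therefore follow the error of the centers with large weights only, and we remove centers from this set only at very sparse times.

**Lemma 5.** *For every $\varepsilon>0$ there is $n_0=n_0(R,\varepsilon)$ such that, on $G$,*
$$\sup_kD(x^k)\le\max_{k\le n_0}D(x^k)+\varepsilon\qquad\text{and}\qquad\sum_k\|g(x^k)\|^2/k<\infty .$$

*Proof.* Put $\eta_s=(3\sigma r)^{s-1}\eta$, with $\eta>0$ so small that $\eta_N\le\kappa/2$, and let $K_m=\exp((1+\eta)^m)$. Let $I_m(k)$ be the largest set $I$ such that
$$v_i^k\ge K_m^{1-\eta_{|I|}}\quad\text{for all }i\in I.$$
It exists because such sets are closed under unions. It increases with $k$ and decreases with $m$.

*Descent for a fixed set.* Let $K=K_m$ be large. For $k\in[K/2,K^{1+\eta}]$, the set $I_m(k)$ contains the center from Lemma 4. This range splits into at most $N$ intervals $J$ on which $I_m(k)=I$ is constant. On $J$ we have $1+\rho_I\le K^{o(1)}$, and all steps are regular for $i\in I$.

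Put $s=|I|$ and $\pi_k=\sum_{i\notin I}p_i(x^k)$. By maximality, $v_i^k<K^{1-\eta_{s+1}}$ for $i\notin I$ and $k\in J$. Lemmas 1(3) and 3(2) give $\sum_J\pi_k^\sigma\le K^{1-\eta_{s+1}+o(1)}$. By Hölder's inequality,
$$\sum_{k\in J}\pi_k^{1/r}\le K^{1+\eta-3\eta_s+o(1)}\le K^{1-2\eta_s+o(1)}.\tag{3}$$
Hölder's inequality also gives
$$\|g_i^I-g_i\|\le K^{o(1)}\pi_k^{1/r}\quad(i\in I),\qquad\|g_i\|\le K^{o(1)}\pi_k^{1/r}\quad(i\notin I).\tag{4}$$

By Lemma 3(1), the steps of the centers in $I$ have norm at most $1$. Apply Lemma 1(1) to $D_I$ and sum over consecutive steps $k,\dots,l-1$ in $J$. The noise and remainder terms total $O(K^{-\kappa})$ by Lemma 3(1). Replacing $g^I$ by $g$ in the drift term costs at most $K^{-\eta_s+o(1)}$ by (3) and (4). Hence
$$D_I(x^l)+\sum_{n=k}^{l-1}\sum_{i\in I,\,j}\frac{g_{ij}(x^n)^2}{w^n_{ij}}\le D_I(x^k)+K^{-\eta/2}.\tag{5}$$

*Changing the set.* Some interval $J$ contains at least $K/(3N)$ points of $[K/2,K]$. By (3), we can pick a time $\tau_m$ among them with $\pi_{\tau_m}\le K^{-r\eta}$. Let $I=I_m(\tau_m)$ and $I'=I_{m-1}(\tau_m)\supseteq I$.

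At time $\tau_m$, the integrands of $D_I$, $D_{I'}$ and $D$ agree outside a set of mass $\pi_{\tau_m}$. All three are at most $(Z+\rho_I)^r$. Splitting at $Z=K^{\eta/2}$ gives
$$D_I-D\le CK^{-\eta/2}+C\,\mathbb E[Z^r;Z>K^{\eta/2}]=o(1).\tag{6}$$
Each center in $I'$ has won some step $n<\tau_m$, at which its norm was at most $\rho(x^n)+2Z_n$. By (2), its norm at time $\tau_m$ is at most $CK^{1/r}$. On $\{Z>K\}$, the integrands of $D_I$ and $D_{I'}$ therefore differ by at most $CK^{1/r}Z^{r-1}$, and
$$D_I-D_{I'}\le CK^{-\eta/2}+C\,\mathbb E[Z^r;K^{\eta/2}<Z\le K]+CK^{1/r-1}.\tag{7}$$
Since $\log K_m$ grows geometrically, each number lies in boundedly many intervals $(K_m^{\eta/2},K_m]$. The right side of (7) is thus summable in $m$.

*Summation.* Put $I(n)=I_m(n)$ for $\tau_m\le n<\tau_{m+1}$. Enlarging $I$ cannot increase $D_I$. So (5)–(7) give, for large $m$ and all $l\ge\tau_m$,
$$D(x^l)+\sum_{n=\tau_m}^{l-1}\sum_{i\in I(n),\,j}\frac{g_{ij}(x^n)^2}{w_{ij}^n}\le D(x^{\tau_m})+o(1)\qquad(m\to\infty).$$
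As $\tau_m\le K_m$, the first claim follows. In particular, $\rho$ and $h$ are bounded along the path, so $\sup_nw^n_{ij}/n<\infty$ by Lemma 3(2). This proves the second claim for the terms with $i\in I(n)$. By (3) and (4), the other terms total at most $K_m^{-2\eta+o(1)}$ on $[\tau_m,\tau_{m+1})$, which is summable. □

Because Lemma 5 is uniform in the initial state, we can apply it again from any time.

**Lemma 6.** *Almost surely:*

1. *$\rho(x^k)$ is bounded and $\sum_k\|g(x^k)\|^2/k<\infty$.*
2. *For all $i$ and $\delta>0$, $x_i^{k+1}-x_i^k\to0$ along the times at which $p_i(x^k)\ge\delta$.*
3. *$D(x^k)$ converges.*

*Proof.* The event in part 1 is invariant under time shifts. By Lemma 5 and the Markov property, its probability given $\mathcal F_k$ is at least $3/4$ for every $k$. Lévy's zero–one law proves part 1.

For part 2, let $t_1<t_2<\cdots$ be the times in question, and suppose there are infinitely many. They are chosen before the respective samples are drawn, so $Z_{t_n}=O(n^{1/r})$ by Borel–Cantelli. For a suitable $t$, each step $t_n$ is $t$-good and won by $i$ with conditional probability at least $\delta/2$. Part 1 and the martingale strong law give $\liminf w_{ij}^{t_n}/n>0$. The step at time $t_n$ is therefore $O(n^{-1/r})$.

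For part 3, fix $R$ and $\varepsilon$, take $n_0$ from Lemma 5, and put $\delta=1/(8Nn_0)$. Let $A_k$ be the event that, at some step $n\ge k$, a center with $p_i(x^n)\ge\delta$ wins and changes $D$ by more than $\varepsilon/n_0$. These events decrease to a null set by parts 1 and 2, so $\mathbb P[A_k\mid\mathcal F_k]\to0$. The conditional probability that a center with $p_i<\delta$ wins one of the next $n_0$ steps is at most $1/8$. Restarting Lemma 5 at time $k$ shows that, on $\{\sup_n\rho(x^n)\le R\}$, eventually
$$\mathbb P\Big[\sup_{l\ge k}D(x^l)\le D(x^k)+2\varepsilon\ \Big|\ \mathcal F_k\Big]\ge\tfrac12 .$$
By Lévy's law, on this event $\liminf D(x^k)<a$ almost surely implies $\limsup D(x^k)\le a+2\varepsilon$. Taking $a,\varepsilon,R$ rational completes the proof. □

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely for the recursion (1):*

1. *$D(x^k)$ converges and $\nabla D(x^k)\to0$.*
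2. *At every limit point of $(x^k)$, $D$ is differentiable with gradient zero.*
3. *If $n_i^k$ counts the wins of center $i$ before step $k$, then $n_i^k/k-p_i(x^k)\to0$ and $w_{ij}^k/k-h_{ij}(x^k)\to0$.*

*Proof.* Fix a path on which Lemma 6 holds and the bounds of Lemma 3 are finite, for $\gamma_n=1$ and for the centered win indicators. All late steps are tame. Let $D_\infty=\lim D(x^k)$.

Given $k_n\to\infty$, pass to a subsequence along which $x_i^{k_n}\to z_i\in\mathbb R^d\cup\{\infty\}$ and $k_n^{-1}\sum_{l<k_n}p_i(x^l)\to\nu_i$ for each $i$. Put
$$H=\{i:\nu_i>0\},\qquad\beta=\tfrac12\min_{i\in H}\nu_i,\qquad T_n=[(1-\beta)k_n,3k_n].$$
For $i\in H$, Lemmas 1(3) and 3(2) and Jensen's inequality give $w^l_{ij}\ge ck_n$ on $T_n$. Also, $\sum_{l\in T_n}\|g(x^l)\|=o(k_n)$ by Lemma 6(1). Lemma 3(1) now shows that $x_i^l-x_i^{k_n}\to0$ uniformly on $T_n$ for $i\in H$. Let $S$ be the set of finite $z_i$ with $i\in H$.

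Choose $l_n\in[(1-\beta)k_n,k_n)$ with $\|g(x^{l_n})\|+\sum_{i\notin H}p_i(x^{l_n})\to0$. A subsequence of $x^{l_n}$ converges to a set containing $S$, whose other points have null cells by Lemma 2(1). Hence $D(S)=D_\infty$, and every point of $S$ with a cell of positive mass is balanced. Let $z$ be such a point.

For arbitrary $l_n\in T_n$, any subsequential limit $S'$ of $x^{l_n}$ contains $S$ and satisfies $D(S')=D(S)$. Its additional points therefore have null cells, and the cells of $S$ are unchanged up to null sets. By Lemma 2(4), no point of $S'$ has distance in $(0,r_0]$ from $z$.

Let $\mathcal C_l=\{i:\|x_i^l-z\|\le r_0/2\}$. By compactness and Lemma 2(2,3), there is $c>0$ such that, for large $n$ and all $l\in T_n$:

- $\mathcal C_l$ is nonempty, and no center has distance in $[r_0/4,3r_0/4]$ from $z$.
- If $|\mathcal C_l|\ge2$, then $\|g(x^l)\|\ge c$.
- If $|\mathcal C_l|=2$, both members have $p_i(x^l)\ge c$.

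Only one center moves per step. For $|\mathcal C_l|$ to drop to $1$, a center with $p_i\ge c$ would have to move by at least $r_0/2$, which Lemma 6(2) excludes. Thus $|\mathcal C_l|\ge2$ at some $l\in[k_n,2k_n]$ would force $\|g\|\ge c$ throughout $[2k_n,3k_n]$, contradicting Lemma 6(1).

So, throughout $[k_n,2k_n]$, exactly one center is near each balanced point of $S$. By Lemma 2(1), $(p,g,h)(x^l)$ converges uniformly on this interval to a limit with $g=0$. If all $z_i$ are finite, almost every $y$ has a unique nearest index in $(z_1,\dots,z_N)$, and the gradient there vanishes. Since $(k_n)$ was arbitrary, parts 1 and 2 follow, and
$$\max_{k\le l\le2k}\|(p,h)(x^l)-(p,h)(x^k)\|\to0 .$$
A bounded sequence with this property differs from its running average by $o(1)$. Lemma 3(2) then gives part 3. □

**Remark 2.** The lattice algorithm of Löhndorf and Wozabal runs (1) at every stage, using independent sample paths. Theorem 1 therefore holds at all stages simultaneously if each stage's distribution satisfies the two assumptions.

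## 3. Sharpness of the Moment Condition

With $r-1$ moments, $-g$ is still the gradient of the finite function $\frac1r\mathbb E[\min_i\|\xi-x_i\|^r-\|\xi\|^r]$. One might therefore expect $g(x^k)\to0$ with fewer than $r$ moments. We disprove this for $r>3$, $\lambda=0$ and $N=d=2$.

In our example, one center drifts outwards along a thin ray, where its second weight grows slowly. A rare sample then throws it towards another ray, which leads it back to a fixed region where $g$ is bounded away from zero. This cycle repeats forever with positive probability.

### 3.1. The Distribution

Fix $r>3$ and $\alpha<r$. We use Lemma 3 with $q=(r-\frac12)/(r-1)$. Put
$$\vartheta=\frac{r-1}{2r-3}\in(\tfrac12,\tfrac23),\qquad \ell=\frac{\vartheta+\beta}{r-1}.$$
Since $r>3$, we can fix $\beta>0$ so small that $r\ell<1-15\beta$, $15\beta<\kappa$ and $2\beta<\ell$. Let $0<\varepsilon<r-\alpha$ be sufficiently small in terms of $r$ and $\beta$.

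Define $\Phi_\pm(\tau)=\int_\tau^\infty\psi(t-1)t^{-1-r\mp\varepsilon}dt$. The function
$$F_\pm(a)=\int_{a/2}^\infty(t^r-|t-a|^r)\,t^{-1-r\mp\varepsilon}dt$$
equals $a^{\mp\varepsilon}F_\pm(1)$. Differentiating at $a=1$ gives $r\Phi_\pm(\frac12)=\mp\varepsilon F_\pm(1)$. Hence there is a small $\zeta_0>0$ such that
$$\mp\Phi_\pm(\tau)\asymp\varepsilon\quad\text{for }|\tau-\tfrac12|\le\zeta_0,\tag{8}$$
with constants depending only on $r$.

Choose positive $\zeta,\mu,\omega,\chi,\chi',\chi''$ in this order, each sufficiently small given the previous ones, and put $T=1/\zeta$. Let $s=16C_0/\varepsilon$, where $C_0=C_0(r)\ge1$ is the constant in Lemma 7. Let $U$ be uniform on $[0,1]$ and independent of $t$ below. The components of the distribution are:

- The *core* $P_{\rm c}$, uniform on the square with center $o^*=(0,-1)$ and side $\omega/2$.
- The *outgoing ray* $P_{\rm out}$, the law of $(t,\omega Ut^{-s})$, where $t\ge T$ has density proportional to $t^{-1-r+\varepsilon}$.
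- The *incoming ray* $P_{\rm in}$, the law of $(-t,t+\omega U)$, where $t\ge\mu/4$ has density proportional to $t^{-1-r-\varepsilon}$.
- The *squares* $\nu=\sum_mK_m^{-1}\operatorname{Unif}([K_m^\ell,K_m^\ell+1]^2)$, a finite or infinite sum with $\int Z^{r+2\varepsilon}d\nu<\chi''$.

The last condition holds for large and rapidly increasing $K_m$, because $(r+2\varepsilon)\ell<1$. Let $P$ be the normalization of
$$P_{\rm c}+\chi'(P_{\rm out}+\chi P_{\rm in})+\nu.$$

This distribution is absolutely continuous and has all moments of order below $r-\varepsilon$. Every marginal of a component has a bounded density, except the second marginal of $P_{\rm out}$. That one gives an interval of length $\delta$ mass at most $\mathbb E\min(1,\delta t^s/\omega)\le(\delta/\omega)^{1/s}\mathbb Et$. So Assumption 2 holds, uniformly in $\nu$.

Write $o$ for the first center and $A=(a,b)$ for the second. From now on, $p$, $g_j$, $h_j$ and $W_j$ denote the cell mass, drifts, Hessian entries and weights of $A$. Put
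$$M=\max(b,-a),\qquad m(a)=\max(\mu,\zeta a).$$

**Lemma 7.** *There are $c,a_0>0$, independent of $\nu$, and $C_0$, depending only on $r$, such that the following hold whenever $\|o-o^*\|_\infty\le\omega$ and $b\ge0$.*

1. *$Q$ is bounded and the core lies in the cell of $o$. The Hessian entries of $o$ are at least $c$. If $|o_j-o_j^*|\ge\omega/2$, the drift of $o_j$ points towards $o_j^*$ and has size at least $c$.*
2. *Let $M\ge m(a)/2$. If $b\ge M-\omega$, then $g_2\le-cZ(A)^{-2}$. If $-a\ge M-\omega$, then $g_1\ge cZ(A)^{-2}$.*
3. *If $M\le2m(a)$, then $g_1\ge c/Z(A)$.*
4. *If $a\ge a_0$ and $b\le2\zeta a$, the cell of $A$ misses the incoming ray, $p\ge ca^{-r}$, $h_1\ge ca^{-2}$, and $\varepsilon/C_0\le g_1/(ah_1)\le C_0\varepsilon$.*
5. *If $b\ge a_0$ and $|a|\le\sqrt b$, then $g_1\le-cbh_1$ and $g_2\ge-C_0\varepsilon bh_2$.*
6. *If $M\ge\mu/2$ and $a\le\zeta M$, then $h_1,h_2\ge cZ(A)^{-3}$. For $A$ in any bounded set, $h_1$ and $h_2$ are bounded away from zero, uniformly in $\nu$.*

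*Proof.* Part 1 holds because $\mathbb EZ^{r-1/2}$ is bounded and the core dominates when $\chi',\chi''$ are small.

A point $y$ in the cell of $A$ satisfies $\|y-A\|\le2Z(y)$ and $Z(A)\le3Z(y)$. The incoming ray therefore contributes $O(\chi'\chi Z(A)^{-1-\varepsilon})$ to $g_j$. The squares contribute $O(\chi''Z(A)^{-1-2\varepsilon})$ to $g_j$ and $O(\chi''Z(A)^{-2-2\varepsilon})$ to $h_j$, which is negligible in every estimate below.

*Part 2.* Suppose first that $a\le\zeta M$. Take an incoming point with $t\ge(1+\zeta_0)M/2$, and put $a^-=\max(-a,0)$. Then $\|y-o\|^r-\|y-A\|^r$ is at least
$$\big[t^r-|t-a^-|^r\big]+\big[t^r-|t-b|^r\big]-C(\zeta M+\omega)t^{r-1}.$$
Both brackets are nonnegative, and one is at least $c\zeta_0Mt^{r-1}$. So the point lies in the cell.

Let $g_*$ be $g_2$ if $b\ge M-\omega$, or $-g_1$ if $-a\ge M-\omega$. Incoming points with smaller $t$ contribute negatively to $g_*$, as does the outgoing ray. On the remaining incoming points, the integrand is at most $\psi(t-M+2\omega)$. By (8), $g_*\le-c\chi'\chi M^{-1-\varepsilon}$.

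If $a>\zeta M$, then $b=M\asymp a$. The cell contains all outgoing points with $t\ge CM$, so the outgoing ray contributes at most $-c\chi'M^{-1+\varepsilon}$ to $g_2$. This dominates because $\chi$ is small.

*Part 3.* If $a\ge T$, then $b,\|o\|\le2\zeta a$. On the outgoing ray,
$$\|y-o\|^r-\|y-A\|^r=t^r-|t-a|^r+O(\zeta a(t+a)^{r-1}).$$
The cell thus contains the points with $t\ge(\frac12+\zeta_0)a$ and none with $t\le(\frac12-\zeta_0)a$. By (8), this ray contributes at least $c\chi'a^{-1+\varepsilon}$ to $g_1$.

If $a<T$, all outgoing points contribute positively, and those with $t\in[T+1,T+2]$ lie in the cell. Indeed, $a\ge-2\mu$, and for $a\ge0$ we have $t^r-(t-a)^r\ge a^r\ge b^r-(2\mu)^r$. So $\|y-o\|^r-\|y-A\|^r\ge1-O(\mu T^{r-1})>0$. In both cases the outgoing ray dominates.

*Part 4.* On the incoming ray, convexity gives
$$\|y-A\|^r\ge2\big(t+\tfrac{a-b}2\big)^r>2(t+2)^r\ge\|y-o\|^r.$$
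The description of the cell in part 3 and (8) show that $p$, $h_1$ and $g_1$ are of orders $a^{-r+\varepsilon}$, $a^{-2+\varepsilon}$ and $\varepsilon a^{-1+\varepsilon}$. Apart from a common factor, the constants depend only on $r$.

*Part 5.* On the incoming ray,
$$\|y-o\|^r-\|y-A\|^r=t^r-|t-b|^r+O(\sqrt b\,(t+b)^{r-1}),$$
so the cell boundary lies at $t=(\frac12+o(1))b$ as $b\to\infty$. Up to a common factor, this ray's contributions to $-g_1$, $-g_2$ and $h_j$ have orders $b^{-1-\varepsilon}$, $\varepsilon b^{-1-\varepsilon}$ and $b^{-2-\varepsilon}$, with constants depending only on $r$.

An outgoing point in the cell must satisfy $b^r\le C\sqrt b\,(t+\sqrt b)^{r-1}$, that is, $t\ge cb^{1+1/(2r-2)}$. Such points contribute terms of lower order, since $\varepsilon$ is small.

*Part 6.* The incoming points with $t\in[2M,3M]$ give the first claim. On bounded sets, parts 2 and 3 keep $|g_1|+|g_2|$ away from zero. The same then holds for $p$ by Hölder's inequality, and for $h_j$ by Assumption 2. □

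### 3.2. One Cycle

Let $C_1=5rC_0$. A run *escapes* if, for all large $k$, the weights of $o$ are at least $k^{3/4}$ and
$$\begin{gathered}\|o-o^*\|_\infty\le2\omega/3,\qquad1\le a\le k^{C_1\varepsilon},\qquad0<b\le1,\\ k^{1-C_1\varepsilon}\le W_1\le k^{1+\varepsilon},\qquad k^{\vartheta-C_1\varepsilon}\le W_2\le k^{\vartheta+\varepsilon}.\end{gathered}\tag{9}$$
For a large constant $C_2$, independent of $\nu$, let
$$\mathcal K=\{\|o-o^*\|_\infty\le\omega,\ b\ge0,\ M\le2m(a),\ \|A\|\le C_2\}.$$
By Lemma 7(3), $g_1$ is bounded away from zero on $\mathcal K$.

**Lemma 8.** *Suppose that all $K_m$ in $\nu$ are at most $K$. Start from a state with $\|o-o^*\|_\infty\le2\omega/3$, all weights at least $k_0=\lceil\sqrt K\rceil$, and either*

*(I) $1\le a\le K^{\beta/10}$, $K^{\beta/2}\le b\le K^{2\beta}$ and $K^{1-\beta}\le W_1\le K^{3/2}$, or*

*(II) $T\le a\le T+1$, $0<b\le\omega$ and $W_2\ge K$.*

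*Then the run visits $\mathcal K$ and escapes with probability $1-o(1)$ as $K\to\infty$, uniformly in $\nu$ and the initial state.*

*Proof.* Number the steps from $k_0$. The exponents obtained below have slack, so this shift does not affect (9). Put $L=K^\ell$. Every updated coordinate is a convex combination of its old value and the sample.

*Noise.* With probability $1-o(1)$, Lemma 3 holds for all four coordinates with $\gamma_n=1$ and $\Lambda\le\log K$.

Call a step *confined* if it is not regular for $b$, if $W_2\ge K^{1-15\beta}$, and if $A$ and the mass of its cell lie in the strip $0\le y_2\le2L$. On such steps $\varphi\le CL^{r-2}\le W_2$, so telescoping gives $\sum\varphi/W_2^2\le2K^{15\beta-1}$. The difference between the increment of $b$ and $g_2/W_2$ consists of a martingale difference and a term bounded by $|\psi|\varphi/W_2^2$. Over confined steps, the total variance of the former and the sum of the latter are $O(L^rK^{15\beta-1})=o(1)$. By Doob's inequality, all partial sums of these differences are $o(1)$ with probability $1-o(1)$.

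We work on these events. Let $\bar o,\bar a,\bar b$ be the initial coordinates plus the accumulated drifts, for example $\bar a^k=a^{k_0}+\sum_{n<k}g_1(x^n)/W_1^n$. Put $\bar M=\max(\bar b,-\bar a)$.

We prove by induction that every step is regular for $o$ and $a$, and regular or confined for $b$. As long as this holds, the barred coordinates have increments $o(1)$ and differ from the true ones by $o(1)$. Lemma 7(1) then keeps $\|o-o^*\|_\infty\le\omega$, so $b>0$ and the next step is tame. By Lemma 3(2), every weight grows by at most $Ck$, and the weights of $o$ are at least $ck$. Moreover,
$$h_j(x^n)\ge n^{-13\beta}\text{ for }k_0\le n<k\quad\Longrightarrow\quad W_j^k\ge k^{1-14\beta}.\tag{10}$$
We verify the premise of (10), or confinement, in three phases. In case (II), only the third occurs.

*Phase 1* lasts while $\bar a>0$, $\bar b\ge K^{\beta/4}$ and $k\le K^2$. Both $\bar a$ and $\bar b$ decrease by Lemma 7(2,5). Hence $Z(A)\le Ck^{4\beta}$, and Lemma 7(6) gives the premise of (10).

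By Lemmas 7(5) and 3(1), $\log\bar b$ falls by at most $2C_0\varepsilon\sum h_2/W_2\le5C_0\varepsilon\log K$. So $\bar b\ge K^{\beta/3}$. If the phase lasted until time $K^2$, then $W_1$ would have tripled by (10). This would give $\sum h_1/W_1\ge1$, and $\bar a$ would have fallen by at least $cK^{\beta/3}$, which is impossible. The phase therefore ends with $\bar a\le0$.

As $\bar a$ moves by at most $CK^{\beta-1}$ per step, this takes at least $cK^{1-\beta}$ steps. By (10), $W_2\ge K^{1-15\beta}$ from then on.

*Phase 2* lasts while $\bar M>m(\bar a)$. By Lemma 7(2), $\bar M$ decreases. By Lemma 7(5), $\bar a$ can become positive only when $b<a_0$, and afterwards $\zeta\bar a<\bar M\le a_0+1$. So either $\bar a\le0$ or $A$ lies in a fixed bounded set. Lemma 7(6) again gives the premise of (10).

The decrease of $\bar M$ in step $k$ is at least $c'/k$, where $c'>0$ depends on the initial state. The phase therefore ends, and it ends in $\mathcal K$ if $C_2$ is large enough.

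*Phase 3* starts in $\mathcal K$ with $\bar M\le m(\bar a)$. The inequality $\bar M\le\frac32m(\bar a)$ persists: under it, $\bar a$ increases by Lemma 7(3), and $\bar M$ decreases whenever $\bar M\ge m(\bar a)$. While $\bar a\le a_0+1$, the center $A$ is bounded and (10) applies. Afterwards, Lemmas 7(4) and 3(1) give
$$c'W_1^{\varepsilon/(2C_0)}\le a\le k^{3C_0\varepsilon},\qquad h_1\ge k^{-7C_0\varepsilon},\tag{11}$$
where $c'>0$ may depend on the run. The steps are thus regular for $a$. The cell misses the incoming ray, so $b$ stays below $2L$, and the steps are regular or confined for $b$. This completes the induction.

*Escape.* Lemma 7(1) eventually brings $\bar o$ within $0.6\,\omega$ of $o^*$ in each coordinate and keeps it there. By (11), eventually $W_1\ge k^{1-8C_0\varepsilon}$ and $a\ge k^{\varepsilon/(4C_0)}$. By Lemma 7(4) and the conditional Borel–Cantelli lemma, the number $n(k)$ of wins of $A$ eventually satisfies $k^{1-4rC_0\varepsilon}\le n(k)\le k$. The squares eventually leave the cell. By the choice of $s$, every sample won by $A$ then has $0\le y_2\le k^{-3}$.

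At a win, put $f=\varphi/W_2$. The quantity $B=bW_2^{1/(r-1)}$ is multiplied by
$$(1+f)^{1/(r-1)}\Big(1-\frac{f\,(1-y_2/b)}{(r-1)(1+f)}\Big).$$
This factor is at least $1$ by Bernoulli's inequality, so $b\ge c'/k$. Its logarithm is at most $f^2+y_2/b$. Both terms are summable, the first because $\varphi$ is bounded in this phase. Hence $B$ has a finite positive limit.

It follows that $\varphi\asymp W_2^{-(r-2)/(r-1)}$ at late wins. Therefore $W_2\asymp n(k)^\vartheta$ and $b\to0$, which proves (9). □

### 3.3. Failure of Convergence

**Theorem 2.** *Let $r>3$, $r-1\le\alpha<r$, $\lambda=0$ and $N=d=2$. There is an absolutely continuous distribution satisfying Assumption 2 and $\mathbb E\|\xi\|^\alpha<\infty$ such that the recursion (1), started from two independent samples and unit weights, satisfies*
$$\mathbb P\big[\limsup_k\|g(x^k)\|>0\big]>0 .$$

*Proof.* Let $P_m$ be the distribution with the first $m$ squares, and let $\mathbb P_m$ be the law of its run.

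Suppose that $o$ starts in the core, that $A$ starts on the outgoing ray with $t\le T+1$, and that the samples alternate between these two sets. All weights then tend to infinity almost surely. So a state of type (II), for any given $K$, is reached with positive $\mathbb P_0$-probability. By Lemma 8, $\pi:=\mathbb P_0[\text{escape}]>0$.

We choose $K_m$ and deterministic times $1=t_0<t_1<\cdots$ inductively. Let $B_m$ be the event that the run visits $\mathcal K$ during each interval $(t_{n-1},t_n]$ with $1\le n\le m$. We maintain
$$\mathbb P_m[B_m\cap\text{escape}]>\pi/2.\tag{12}$$

Assume (12), and add a square with $K_{m+1}=K$. Couple the new run with a $P_m$-run until the first sample from this square. That sample arrives at an independent geometric time, which lies in $[K^{1-\varepsilon},K^{1+\varepsilon}]$ with probability $1-o(1)$. On the event in (12), up to probability $o(1)$, the bounds defining escape hold at this time.

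Then $A$ wins the sample, and both coordinates have $\psi\asymp K^{\vartheta+\beta}$ and $\varphi\asymp K^{\vartheta+\beta-\ell}$. By (9), $a$ increases by $o(1)$ and $b$ jumps to $K^{\beta+O(\varepsilon)}$. The new state is of type (I). By Lemma 8 and the strong Markov property, the run visits $\mathcal K$ again and escapes with probability $1-o(1)$. Taking first $K$ and then $t_{m+1}$ large gives (12) for $m+1$, while keeping $\int Z^{r+2\varepsilon}d\nu<\chi''$.

The $P_n$ converge in total variation to a distribution $P$ of the form in Section 3.1. Each $B_m$ depends on finitely many samples, and $\mathbb P_n[B_m]>\pi/2$ for $n\ge m$. Hence $\mathbb P[\bigcap_mB_m]\ge\pi/2$. On this event the run visits $\mathcal K$ infinitely often, and Lemma 7(3) completes the proof. □

## 4. Conclusion

For absolutely continuous distributions satisfying Assumption 2, the quasi-Newton method drives the gradient to zero for every order $r>1$ at which the quantization error is finite. For the order $16$ used by Löhndorf and Wozabal, this lowers the moment requirement from $30$ to $16$. For $r>3$, the undamped method admits no further reduction.

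Two questions remain open. We do not know whether the moment order is also sharp for $r\le3$. We have also neither proved nor refuted convergence of the undamped method for $r\ne2$ when the marginals violate the Hölder condition.

## References

Alsmeyer G, Rösler U (2003) The best constant in the Topchii–Vatutin inequality for martingales. *Statistics & Probability Letters* 65:199–206.

Bally V, Pagès G (2003) A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9(6):1003–1049.

Bottou L, Bengio Y (1994) Convergence properties of the k-means algorithms. *Advances in Neural Information Processing Systems* 7:585–592.

Cardot H, Cénac P, Monnez JM (2012) A fast and recursive algorithm for clustering large datasets with k-medians. *Computational Statistics & Data Analysis* 56. arXiv:1101.4179.

Dasgupta S, Mahajan G, So G (2022) Convergence of online k-means. arXiv:2202.10640.

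Fort G, Moulines E, Schreck A, Vihola M (2016) Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM Journal on Control and Optimization* 54. arXiv:1403.6803.

Graf S, Luschgy H (2000) *Foundations of Quantization for Probability Distributions* (Springer).

Löhndorf N, Wozabal D (2023) A quasi-Newton algorithm for optimal discretization of Markov processes. Preprint, *Optimization Online*.

MacQueen J (1967) Some methods for classification and analysis of multivariate observations. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1:281–297.

von Bahr B, Esseen CG (1965) Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Annals of Mathematical Statistics* 36(1):299–303.
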